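\documentclass[11pt,DIV=10]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,mathrsfs,enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\MM}{\mathbb{M}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sub}{\mathscr{M}_{\le 1}}
\newcommand{\Prob}{\mathscr{P}}
\newcommand{\dT}{\delta^{\mathcal{T}}_\square}
\newcommand{\dP}{\delta_{\mathsf{P}}}
\newcommand{\dW}{\delta_{\mathsf{W}}}
\newcommand{\Pm}{\mathsf{P}}
\newcommand{\Wm}{\mathsf{W}}
\newcommand{\idm}{\mathsf{i}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\phib}{\boldsymbol{\varphi}}
\newcommand{\wl}{$1$-\textsf{WL}}
\DeclareMathOperator{\Lip}{Lip}

\title{\normalfont\bfseries Fine-grained Expressivity of Graph Neural
Networks: A Short Proof via Binomial Trees}
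\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Böker, Levie, Huang, Villar, and Morris showed that four ways of comparing
graphons define the same notion of closeness: metrics on Weisfeiler--Leman
colors, the tree distance, outputs of message-passing graph neural networks
(MPNNs), and tree homomorphism densities. Their proof rests on the compactness
of the graphon space, the Grebík--Rocha theory of fractional isomorphism, and a
universal approximation theorem. We give a short proof of the full equivalence
that needs none of these. Its main step writes down an approximate fractional
isomorphism from a random subgraph of a binomial tree. To verify it, we exchange
the two halves of the tree and use the orthogonality of martingale increments.
The argument also gives explicit bounds between the tree distance and tree
densities. In particular, trees of order $2^{O(1/\varepsilon^2)}$ suffice to
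certify tree distance at most $\varepsilon$.
\end{abstract}

\section{Introduction}

Several tests for telling graphs apart have the same power. Two graphs of equal
order are indistinguishable by the $1$-dimensional Weisfeiler--Leman test (\wl)
exactly when they are fractionally isomorphic~\cite{Tin,RSU}, when they have the
same tree homomorphism counts~\cite{Dvo,DGR}, and when no \emph{message-passing
graph neural network} (MPNN) separates them~\cite{Mor,Xu}. For learning, one
also wants to know whether graphs that nearly agree in one test nearly agree in
the others. Böker, Levie, Huang, Villar, and Morris~\cite{BLHVM} proved that
they do, uniformly over graphs of all sizes and over all graphons.

\paragraph{Present work.}
We give a short, self-contained proof of their main theorem. Below, $\dP$ and
$\dW$ are Prokhorov and Wasserstein metrics between distributions of \wl{}
colors, and the tree distance $\dT$ measures the failure of fractional
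isomorphism.

\begin{theorem}[{informal; \cite[Theorem 1]{BLHVM}}]\label{th:informal}
If one of the following is small for a pair of graphons, then so are the others:
\begin{enumerate}[noitemsep]
  \item their distance in $\dP$, or in $\dW$;
  \item their distance in $\dT$;
  \item the largest difference of their outputs under MPNNs of bounded depth and
        Lipschitz constant;
  \item the largest difference of their densities of trees of bounded order.
\end{enumerate}
\end{theorem}

Theorem~\ref{th:formal} is the formal statement. It includes the epsilon-delta,
sequential, and exact versions of \cite[Appendix C.4]{BLHVM}. The proof is the
cycle
\[
 (1)\Rightarrow(3)\Rightarrow(4)\Rightarrow(2)\Rightarrow(1).
\]
The first two implications are known and easy: MPNNs are Lipschitz, and tree
densities are MPNN outputs. The difficulty lies in $(4)\Rightarrow(2)$, where an
operator has to be produced from the near-equality of finitely many numbers. We
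define this operator by a formula and check it in a five-line computation. For
$(2)\Rightarrow(1)$, we regard the operator as a coupling of the two vertex
spaces. Expanding a square shows that coupled points keep similar colors from
one round of \wl{} to the next.

\emph{In summary, the two graphons can be compared directly, without limit
graphons, quotients, or the Stone--Weierstrass theorem.} Beyond elementary
probability, we use only the classical compactness and metrization theorems for
measures on a compact metric space.

\subsection{Related work and motivation}

\paragraph{The existing proof.}
In~\cite{BLHVM}, MPNNs are linked to $\dP$ and $\dW$ by a universal
approximation theorem, proved with Stone--Weierstrass at every depth. The link
to trees comes from Grebík and Rocha~\cite{GR}, and the link to $\dT$ from
Böker~\cite{Bok}. The latter combines two substantial results. One is the
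compactness of the graphon space~\cite{LS}. The other is the exact
characterization of fractional isomorphism in~\cite{GR}, whose proof uses
invariant sub-$\sigma$-algebras, quotient graphons, the reconstruction of a
kernel from its colors, and the mean ergodic theorem. We assume none of these
results. The equivalence of items (2) and (4), which is the main theorem
of~\cite{Bok} for trees, is proved afresh here.

\paragraph{Later work and explicit bounds.}
The relation between transport metrics and MPNNs has since been extended to
attributed graphons~\cite{RJL} and to sparse graphs~\cite{AGL}, again through
compactness and Stone--Weierstrass. We know of no earlier proof of the full
equivalence that avoids the route above. Böker~\cite[Section 8]{Bok} points out
that this route gives no quantitative relation between $\dT$ and tree densities.
Theorem~\ref{th:inverse} and Lemma~\ref{le:counting} give one in each direction.

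\paragraph{Borrowed ideas.}
Lemmas~\ref{le:metrics} and~\ref{le:lipschitz} are from~\cite{BLHVM} and are
reproved for completeness. As there, the first uses an auxiliary point in the
manner of Pele and Werman~\cite{PW}, and the second is an induction on layers.
Lemma~\ref{le:trees} is the usual recursion for counting tree homomorphisms.
Coupling two samples after an inclusion--exclusion estimate comes from the
inverse counting lemma for the cut distance~\cite{BCLSV}. Our operator is a
randomized analog of the block matrix attached to a common equitable
partition~\cite{Tin,RSU}. The martingale estimate is the energy argument behind
regularity lemmas; see Tao~\cite{Tao}, and Ishigami~\cite{Ish} for a version
with a random number of samples. Binomial trees are familiar from data
structures~\cite{Vui}, and the correspondence between Markov operators and
couplings is classical~\cite{Bro}. To our knowledge, using the symmetry of
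binomial trees to construct approximate fractional isomorphisms is new.

\section{Background}

We use the definitions of~\cite{BLHVM}.

\paragraph{Analysis.}
All functions are Borel, $\lambda$ is Lebesgue measure on $[0,1]$, and
$L^2\coloneqq L^2([0,1],\lambda)$. For a compact metrizable space $K$, let
$\Sub(K)$ be the set of measures $\mu$ of total mass $\|\mu\|\le1$, and let
$\Prob(K)$ be the set of probability measures. Both carry the weak topology, in
which they are compact and metrizable~\cite[Section 17.E]{Kec}. Distinct
measures differ on some continuous function $K\to[0,1]$.

Two distributions $p,q$ on a finite set have \emph{total variation distance}
$\tau\coloneqq\frac12\sum_z|p(z)-q(z)|$. They can be coupled so as to differ
with probability $\tau$. In particular, the two expectations of any
$[0,1]$-valued function differ by at most $\tau$.

\paragraph{Graphs and graphons.}
A \emph{graphon} is a symmetric function $W\colon[0,1]^2\to[0,1]$. It acts on
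$L^2$ by $(T_Wf)(x)\coloneqq\int W(x,y)f(y)\,dy$. This operator is self-adjoint
and maps $[0,1]$-valued functions to $[0,1]$-valued functions. The
\emph{homomorphism density} of a finite graph $F$ is
$t(F,W)\coloneqq\int\prod_{uv\in E(F)}W(x_u,x_v)\prod_{v\in V(F)}dx_v$. We put
\[
 \Theta_k(U,W)\coloneqq
 \max\{|t(F,U)-t(F,W)| : F\text{ a tree with at most $k$ vertices}\}.
\]

\paragraph{The tree distance.}
A bounded operator $S$ on $L^2$ is \emph{Markov} if it preserves nonnegativity
and $S\mathbf1=S^*\mathbf1=\mathbf1$. Its \emph{defect} for graphons $U,W$ is
\[
 \sup_{f,g\colon[0,1]\to[0,1]}|\langle f,(T_US-ST_W)g\rangle|.
\]
The \emph{tree distance} $\dT(U,W)$ is the infimum of the defects of all Markov
operators~\cite{Bok}.

\paragraph{Iterated measures and the \wl{} for graphons.}
Let $\MM_0$ be a point, $\MM_{h+1}\coloneqq\Sub(\MM_h)$, and
$\MM\coloneqq\prod_{h\ge0}\MM_h$. These spaces of \emph{iterated degree
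measures} are compact and metrizable. The coloring
$\idm_{W,h}\colon[0,1]\to\MM_h$ is constant for $h=0$, and $\idm_{W,h+1}(x)$ is
the push-forward of the measure $W(x,y)\,dy$ under $\idm_{W,h}$. Thus
\begin{equation}\label{eq:idm}
 \int\chi\,d\idm_{W,h+1}(x)=T_W(\chi\circ\idm_{W,h})(x)
\end{equation}
for every continuous $\chi$ on $\MM_h$, which also shows inductively that the
colorings are Borel. Let $\nu_W\in\Prob(\MM)$ be the law of
$(\idm_{W,h}(x))_{h\ge0}$ for uniform $x$.\footnote{In~\cite{BLHVM}, $\MM$
denotes the inverse limit inside this product. It is a closed subspace that
carries every $\nu_W$, so the choice affects neither weak convergence nor the
distances below.}

\paragraph{Message-passing graph neural networks.}
Fix an output dimension $n\ge1$. An $L$-layer \emph{MPNN} $(\phib,\psi)$
consists of a vector $\varphi_0\in\RR^{d_0}$ and continuous maps
$\varphi_t\colon\RR^{d_{t-1}}\to\RR^{d_t}$, $1\le t\le L$, and
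$\psi\colon\RR^{d_L}\to\RR^n$. On a graphon $W$, it computes
\[
 \hb^{(0)}\coloneqq\varphi_0,\qquad
 \hb^{(t)}\coloneqq\varphi_t\circ(T_W\hb^{(t-1)}),\qquad
 \hb_W\coloneqq\psi\Bigl(\int\hb^{(L)}\,d\lambda\Bigr).
\]
Define $H_t\colon\MM_t\to\RR^{d_t}$ by $H_0\coloneqq\varphi_0$ and
$H_t(\alpha)\coloneqq\varphi_t(\int H_{t-1}\,d\alpha)$. By~\eqref{eq:idm} and
induction, $\hb^{(t)}=H_t\circ\idm_{W,t}$. We require $\varphi_t$ to be
Lipschitz on $\{\int H_{t-1}\,d\alpha:\alpha\in\MM_t\}$ and $\psi$ to be
Lipschitz on $\{\int H_L\,d\nu:\nu\in\Prob(\MM_L)\}$. With Euclidean norms, and
Lipschitz constants taken on these sets, put $C_0\coloneqq0$ and
\[
 C_t\coloneqq\Lip(\varphi_t)(\|H_{t-1}\|_\infty+C_{t-1}),\qquad
 C_{(\phib,\psi)}\coloneqq\Lip(\psi)(\|H_L\|_\infty+C_L).
\]
Let $\Delta_{L,C}(U,W)$ be the supremum of $\|\hb_U-\hb_W\|_2$ over all MPNNs,
of any widths, with at most $L$ layers and $C_{(\phib,\psi)}\le C$.

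\section{Metrics on iterated degree measures}

Let $(K,d)$ be a compact metric space with $d\le1$, and let $\mu,\nu\in\Sub(K)$,
named so that $\|\mu\|\ge\|\nu\|$. The \emph{Prokhorov distance} $\Pm(\mu,\nu)$
is the infimum of all $\varepsilon>0$ such that
$\mu(A)\le\nu(A^\varepsilon)+\varepsilon$ and
$\nu(A)\le\mu(A^\varepsilon)+\varepsilon$ for all Borel sets $A$, where
$A^\varepsilon$ is the open $\varepsilon$-neighborhood of $A$. The
\emph{unbalanced Wasserstein distance} is
\[
 \Wm(\mu,\nu)\coloneqq\|\mu\|-\|\nu\|+\inf_\gamma\int d(x,y)\,d\gamma(x,y).
\]
Here $\gamma$ ranges over \emph{plans}, that is, measures on $K\times K$ whose
marginals satisfy $\gamma_1\le\mu$ and $\gamma_2=\nu$.

Starting from $d_{\Wm,0}\coloneqq0$, let $d_{\Wm,h+1}$ be the distance $\Wm$
over $(\MM_h,d_{\Wm,h})$. On $\MM$, put
$d_{\Wm,\infty}(\alpha,\beta)\coloneqq\sup_{h\ge1}d_{\Wm,h}(\alpha_h,\beta_h)/h$.
Let $\dW$ be the distance $\Wm$ over $(\MM,d_{\Wm,\infty})$, and write
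$\dW(U,W)\coloneqq\dW(\nu_U,\nu_W)$. Using $\Pm$ throughout defines $d_{\Pm,h}$
and $\dP$.

\begin{lemma}\label{le:metrics}
Both $d_{\Pm,h}$ and $d_{\Wm,h}$ metrize $\MM_h$. Both $\dP$ and $\dW$ metrize
the compact space $\Prob(\MM)$, and hence they are uniformly equivalent.
\end{lemma}

The next two lemmas give the easy implications $(1)\Rightarrow(3)\Rightarrow(4)$.
All proofs are in Appendix~\ref{sec:proofs}.

\begin{lemma}\label{le:lipschitz}
For all graphons $U$ and $W$, we have $\Delta_{L,C}(U,W)\le LC\,\dW(U,W)$.
\end{lemma}

\begin{lemma}\label{le:trees}
For every tree $F$, there is an MPNN with $\hb_W=(t(F,W),0,\dots,0)$ for all
graphons $W$.
\end{lemma}

\section{From tree densities to the tree distance}

The \emph{binomial tree} $B_0$ is a single root. To obtain $B_{j+1}$, add a
disjoint copy $B_j'$ to $B_j$, join the two roots by an edge, and keep the root
of $B_j$. Thus $B_0\subset B_1\subset\cdots$ share a root, and $B_j$ has $2^j$
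vertices.

Fix $m\ge1$. To \emph{sample} $B_m$ from a graphon $U$, give its vertices
independent uniform labels $X_v\in[0,1]$. Given the labels, keep each edge $uv$
independently with probability $U(X_u,X_v)$. The \emph{record}
$\omega_j\in\{0,1\}^{E(B_j)}$ lists which edges of $B_j$ were kept. It does not
include the labels.

\begin{theorem}\label{th:inverse}
Let $k=2^m$, and let $\tau$ be the total variation distance between the laws of
$\omega_m$ under the graphons $U$ and $W$. Then
\[
 \dT(U,W)\le\frac1{\sqrt m}+3\tau\le\frac1{\sqrt m}+k\,3^k\,\Theta_k(U,W).
\]
\end{theorem}

The operator behind this bound matches points of $U$ with points of $W$ that
produce the same record when placed at the root of $B_j$. Applying $T_U$ or
$T_W$ moves the root across an edge, and this amounts to exchanging the halves
of $B_{j+1}$. Apart from $\tau$, the only error is the change in our prediction
of a function of the root label when $B_j$ grows to $B_{j+1}$. These changes are
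martingale increments, so they are small on average over $j$.

\section{From the tree distance to iterated degree measures}

A Markov operator pairs the points of two graphons at random. If its defect is
small, then features that nearly agree on such a pair still nearly agree after
aggregation.

\begin{lemma}\label{le:transfer}
Suppose that some Markov operator has defect $\varepsilon$ for $U,W$. Then there
is a pair $(X,Y)$ of random variables, each uniform on $[0,1]$, such that for
all $f,g\colon[0,1]\to[0,1]$,
\[
 \EE\bigl[(T_Uf(X)-T_Wg(Y))^2\bigr]\le\EE|f(X)-g(Y)|+2\varepsilon.
\]
\end{lemma}

Applying the lemma once for each round of \wl{} closes the cycle.

\begin{theorem}\label{th:colors}
For sequences of graphons, $\dT(U_i,W_i)\to0$ implies $\dW(U_i,W_i)\to0$.
\end{theorem}

\section{Equivalence of distances}

We now state Theorem~\ref{th:informal} formally. Neither sequence in part (a) is
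assumed to converge. This is why the uniform statement (b) follows without
extracting limit graphons.

\begin{theorem}\label{th:formal}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For any sequences of graphons $(U_i)_i$ and $(W_i)_i$, the following are
equivalent:
 \begin{enumerate}[label=(\arabic*),noitemsep]
  \item $\dP(U_i,W_i)\to0$, or equivalently $\dW(U_i,W_i)\to0$;
  \item $\dT(U_i,W_i)\to0$;
  \item $\Delta_{L,C}(U_i,W_i)\to0$ for all $L$ and $C$;
  \item[(3$'$)] $\hb_{U_i}-\hb_{W_i}\to0$ for every MPNN;
  \item $t(F,U_i)-t(F,W_i)\to0$ for every tree $F$.
 \end{enumerate}
\item Choose any two of the five families
\[
 \{\dP\},\quad\{\dW\},\quad\{\dT\},\quad
 \{\Delta_{L,C}:L\in\mathbb N,\ C>0\},\quad\{\Theta_k:k\ge1\}.
\]
For every $\rho$ in the first and every $\varepsilon>0$, there are $\sigma$ in
the second and $\delta>0$ such that, for all graphons $U$ and $W$,
\[
 \sigma(U,W)\le\delta\quad\Longrightarrow\quad\rho(U,W)\le\varepsilon.
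\]
\end{enumerate}
\end{theorem}

Part (b) contains Theorem 6 of~\cite{BLHVM} and the epsilon-delta statements of
its Appendix C.4.\footnote{The last statement there quotes~\cite{Bok} for trees
on $k$ vertices. This means at most $k$ vertices, as in
\cite[Theorem 1]{BLHVM} and \cite[Theorem 7]{Bok}.}
Taking $W_i=W$ in (a) gives the convergence version in that appendix, since (1)
then means $\nu_{U_i}\to\nu_W$ by Lemma~\ref{le:metrics}. Taking both sequences
constant gives the exact version, where (1) means $\nu_U=\nu_W$.

\section{Conclusion}

The equivalence of the four notions of closeness reduces to two computations:
exchanging the halves of a binomial tree, and expanding a square under a
coupling. Both are quantitative, and together they relate the tree distance to
tree densities with explicit bounds. Our passage to $\dP$ and $\dW$ uses a
finite subcover and gives no rate. We also leave open whether the dependence
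$1/\sqrt{\log_2 k}$ in Theorem~\ref{th:inverse} can be improved.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Metrics on iterated degree measures}

We use two classical facts about a compact metric space $K$. The distance $\Pm$
is a metric inducing the weak topology on $\Sub(K)$
\cite[Section 1.4, Theorem 1.11]{Pro}. On $\Prob(K)$, the distance $\Wm$ is the
ordinary Wasserstein metric and induces the weak topology
\cite[Theorem 6.9]{Vil}.

\begin{proof}[Proof of Lemma~\ref{le:metrics}]
Let $(K,d)$ be compact with $d\le1$. Form $K^*$ by adding a point $*$ at
distance $1$ from all others. Then
$\mu\mapsto\mu^*\coloneqq\mu+(1-\|\mu\|)\delta_*$ is a homeomorphism
$\Sub(K)\to\Prob(K^*)$. We claim that $\Wm(\mu,\nu)=\Wm(\mu^*,\nu^*)$.

Assume $\|\mu\|\ge\|\nu\|$. A plan $\gamma$ extends to a coupling of $\mu^*$ and
$\nu^*$ by sending all remaining mass to $*$, at extra cost $\|\mu\|-\|\nu\|$.
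Conversely, restrict a coupling of $\mu^*$ and $\nu^*$ to a measure $\gamma$ on
$K\times K$. Put $c\coloneqq\int d(x,y)\,d\gamma$, $\mu'\coloneqq\mu-\gamma_1$,
and $\nu'\coloneqq\nu-\gamma_2$. The coupling costs $c+\|\mu'\|+\|\nu'\|$. Since
$\|\mu'\|-\|\nu'\|=\|\mu\|-\|\nu\|\ge0$, the measure
$\gamma+(\mu'\times\nu')/\|\mu'\|$ is a plan, where the second term is omitted
if $\mu'=0$. It gives $\Wm(\mu,\nu)\le c+\|\mu'\|$, proving the claim.

Thus $\Wm$, like $\Pm$, metrizes $\Sub(K)$, and both are at most $1$. Induction
gives the statement for each $\MM_h$. The weighted suprema then metrize the
product $\MM$, so $\dP$ and $\dW$ metrize $\Prob(\MM)$. By compactness, the
identity map is uniformly continuous from either metric to the other.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:lipschitz}]
For a Lipschitz vector-valued function $H$ and a plan $\gamma$ for $\mu,\nu$,
\[
 \int H\,d\mu-\int H\,d\nu
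 =\int H\,d(\mu-\gamma_1)+\int(H(x)-H(y))\,d\gamma(x,y).
\]
The left side therefore has norm at most $(\|H\|_\infty+\Lip(H))\Wm(\mu,\nu)$.
For probability measures, the first term on the right vanishes, and the bound is
$\Lip(H)\Wm(\mu,\nu)$. By induction, $H_t$ is $C_t$-Lipschitz for $d_{\Wm,t}$.
For an MPNN with $\ell\le L$ layers, $\alpha\mapsto H_\ell(\alpha_\ell)$ is thus
$\ell C_\ell$-Lipschitz on $\MM$. Since
$\hb_W=\psi(\int H_\ell(\alpha_\ell)\,d\nu_W(\alpha))$, we get
\[
 \|\hb_U-\hb_W\|_2\le\Lip(\psi)\,\ell C_\ell\,\dW(U,W)
 \le L\,C_{(\phib,\psi)}\,\dW(U,W).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:trees}]
Root $F$ at a vertex $r$ and use features in $\RR^{V(F)}$. Let $\varphi_0$ be the
all-one vector and $\varphi_t(z)_v\coloneqq\prod_{u\text{ child of }v}z_u$. By
induction, once $t$ is at least the height of the subtree rooted at $v$, the
coordinate $\hb^{(t)}(x)_v$ is the density of that subtree with $x_v=x$ held
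fixed. Take $L\coloneqq|V(F)|$ and $\psi(z)\coloneqq(z_r,0,\dots,0)$. All the
relevant arguments lie in $[0,1]^{V(F)}$, where these polynomial maps are
Lipschitz.
\end{proof}

\subsection{From tree densities to the tree distance}

\begin{proof}[Proof of Theorem~\ref{th:inverse}]
Write $\EE_U$ and $\EE_W$ for expectations in the two sampling experiments, and
$X$ for the label of the root. For $0\le j<m$, split the record as
$\omega_{j+1}=(\omega_j,\xi_j,\omega_j')$. Here $\xi_j\in\{0,1\}$ records the
joining edge, and $\omega_j'$ is the record of $B_j'$, which we identify with
$B_j$. Let $X_j'$ be the label of the root of $B_j'$. Under $U$, the pairs
$(X,\omega_j)$ and $(X_j',\omega_j')$ are independent and identically
distributed, and
\begin{equation}\label{eq:edge}
 \EE_U[\xi_j\mid X,\omega_j,X_j',\omega_j']=U(X,X_j').
\end{equation}
As $U$ is symmetric, \emph{exchanging the two pairs preserves their joint law
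with $\xi_j$}. The same holds under $W$.

\emph{The operator.}
For $f\in L^2$, define a function $f^U_j$ on records by
$f_j^U(\omega_j)\coloneqq\EE_U[f(X)\mid\omega_j]$, with value $0$ on records of
probability zero. Define $f_j^W$ likewise. Couple a $U$-record $\omega_m$ and a
$W$-record $\tilde\omega_m$ so that they differ with probability $\tau$. Writing
$\EE$ for expectation under this coupling, define $S_j$ by
\[
 \langle f,S_jg\rangle\coloneqq
 \EE\bigl[f_j^U(\omega_j)\,g_j^W(\tilde\omega_j)\bigr].
\]
This bilinear form is bounded by $\|f\|_2\|g\|_2$ and is nonnegative for
$f,g\ge0$. It equals $\int f\,d\lambda$ when $g=\mathbf1$ and $\int g\,d\lambda$
when $f=\mathbf1$. Hence $S_j$ is a Markov operator, and so is
$S\coloneqq\frac1m\sum_{j<m}S_j$.

\emph{Its defect.}
Fix $f,g\colon[0,1]\to[0,1]$. The functions $a_j\coloneqq f_j^U$ and
$b_j\coloneqq g_j^W$ take values in $[0,1]$ on all records. Put
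$Z_j\coloneqq a_j(\omega_j)\,\xi_j\,b_j(\omega_j')$ and
\[
 u_j\coloneqq\EE_U|a_{j+1}(\omega_{j+1})-a_j(\omega_j)|,\qquad
 w_j\coloneqq\EE_W|b_{j+1}(\omega_{j+1})-b_j(\omega_j)|.
\]
With $\pm c$ denoting an error of absolute value at most $c$, we have
\begin{align*}
 \langle T_Uf,S_jg\rangle
 &=\EE_U[T_Uf(X)\,b_j(\omega_j)]\pm\tau
   &&\text{(replace $\tilde\omega_j$ by $\omega_j$)}\\
 &=\EE_U[f(X_j')\,\xi_j\,b_j(\omega_j)]\pm\tau
   &&\text{(by \eqref{eq:edge} and independence)}\\
 &=\EE_U[f(X)\,\xi_j\,b_j(\omega_j')]\pm\tau
   &&\text{(exchange the halves)}\\
 &=\EE_U[a_{j+1}(\omega_{j+1})\,\xi_j\,b_j(\omega_j')]\pm\tau
   &&\text{(condition on $\omega_{j+1}$)}\\
 &=\EE_U[Z_j]\pm(\tau+u_j).
\end{align*}
The same computation with the roles of $(U,f)$ and $(W,g)$ reversed, followed by
one more exchange of the halves, gives
\[
 \langle f,S_jT_Wg\rangle
 =\EE_W[b_j(\omega_j)\,\xi_j\,a_j(\omega_j')]\pm(\tau+w_j)
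 =\EE_W[Z_j]\pm(\tau+w_j).
\]
Since $Z_j$ is a $[0,1]$-valued function of the record, its two expectations
differ by at most $\tau$. Therefore
\begin{equation}\label{eq:defect}
 |\langle f,(T_US_j-S_jT_W)g\rangle|\le3\tau+u_j+w_j.
\end{equation}
Under $U$, the sequence $a_j(\omega_j)=\EE_U[f(X)\mid\omega_j]$ is a martingale.
Its increments are orthogonal, so
$\sum_{j<m}u_j^2\le\operatorname{Var}f(X)\le\frac14$. By Cauchy--Schwarz,
$\frac1m\sum_{j<m}u_j\le1/(2\sqrt m)$, and likewise for the $w_j$. Averaging
\eqref{eq:defect} over $j$ shows that $S$, which does not depend on $f$ or $g$,
has defect at most $3\tau+1/\sqrt m$.

\emph{The bound on $\tau$.}
For $A\subseteq E(B_m)$, the probability that all edges of $A$ are kept is the
product of the densities of the at most $k$ trees in the forest $(V(B_m),A)$.
Its values under $U$ and $W$ thus differ by at most $k\,\Theta_k(U,W)$. By
inclusion--exclusion, the probability that exactly the edges of $A$ are kept is
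a signed sum of these probabilities over all $A'\supseteq A$. There are
$3^{k-1}$ pairs $A\subseteq A'\subseteq E(B_m)$, so
$\tau\le k\,3^{k-1}\,\Theta_k(U,W)$.
\end{proof}

\subsection{From the tree distance to iterated degree measures}

\begin{proof}[Proof of Lemma~\ref{le:transfer}]
Let $S$ be the operator. The function
$(s,t)\mapsto\langle\mathbf1_{[0,s]},S\mathbf1_{[0,t]}\rangle$ is continuous and
has nonnegative increments on rectangles. It vanishes if $st=0$, equals $s$ if
$t=1$, and equals $t$ if $s=1$. It is therefore the distribution function of a
pair $(X,Y)$ with uniform marginals. By bilinearity and the density of step
functions, $\EE[f(X)g(Y)]=\langle f,Sg\rangle$ for all $f,g\in L^2$.

Now let $f,g$ take values in $[0,1]$, and put $a\coloneqq T_Uf$,
$b\coloneqq T_Wg$, and $D\coloneqq T_US-ST_W$. Expanding gives
\begin{align*}
 \EE\bigl[(a(X)-b(Y))^2\bigr]
 &=\|a\|_2^2+\|b\|_2^2-2\langle a,Sb\rangle,\\
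 \EE\bigl[(T_Ua(X)-T_Wb(Y))(f(X)-g(Y))\bigr]
 &=\|a\|_2^2+\|b\|_2^2-\langle a,T_USg\rangle-\langle f,ST_Wb\rangle.
\end{align*}
The first line minus the second is
$\langle a,Dg\rangle-\langle f,Db\rangle\le2\varepsilon$. Hence
\begin{equation}\label{eq:square}
 \EE\bigl[(T_Uf(X)-T_Wg(Y))^2\bigr]
 \le\EE\bigl[(T_U^2f(X)-T_W^2g(Y))(f(X)-g(Y))\bigr]+2\varepsilon.
\end{equation}
The first factor on the right has absolute value at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:colors}]
Choose Markov operators whose defects for $U_i,W_i$ tend to $0$, and let
$(X_i,Y_i)$ be the pairs from Lemma~\ref{le:transfer}. Put
$\alpha_{i,h}\coloneqq\idm_{U_i,h}(X_i)$ and
$\beta_{i,h}\coloneqq\idm_{W_i,h}(Y_i)$. We show by induction on $h$ that
$d_{\Wm,h}(\alpha_{i,h},\beta_{i,h})\to0$ in probability as $i\to\infty$. This
is trivial for $h=0$.

Assume it for $h$, and let $\chi\colon\MM_h\to[0,1]$ be continuous. By uniform
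continuity, $\EE|\chi(\alpha_{i,h})-\chi(\beta_{i,h})|\to0$. Apply
Lemma~\ref{le:transfer} to $f=\chi\circ\idm_{U_i,h}$ and
$g=\chi\circ\idm_{W_i,h}$. By~\eqref{eq:idm},
\begin{equation}\label{eq:test}
 \int\chi\,d\alpha_{i,h+1}-\int\chi\,d\beta_{i,h+1}\longrightarrow0
 \quad\text{in probability.}
\end{equation}
For $r>0$, the pairs $(\alpha,\beta)$ with $d_{\Wm,h+1}(\alpha,\beta)\ge r$ form
a compact set. It is covered by the open sets
$\{(\alpha,\beta):|\int\chi\,d\alpha-\int\chi\,d\beta|>s\}$, with $\chi$ as above
and $s>0$, and hence by finitely many of them. By~\eqref{eq:test}, the
probability that $(\alpha_{i,h+1},\beta_{i,h+1})$ lies in this finite union
tends to $0$. This completes the induction.

The sequences $(\alpha_{i,h})_h$ and $(\beta_{i,h})_h$ couple $\nu_{U_i}$ and
$\nu_{W_i}$. Since $d_{\Wm,h}\le1$, we have for every $N\ge1$
\[
 \dW(U_i,W_i)\le\frac1N+\sum_{h=1}^N\EE\,d_{\Wm,h}(\alpha_{i,h},\beta_{i,h}).
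\]
Let $i\to\infty$ and then $N\to\infty$.
\end{proof}

\subsection{Equivalence of distances}

\begin{proof}[Proof of Theorem~\ref{th:formal}]
(a) The two forms of (1) agree by Lemma~\ref{le:metrics}.
Lemma~\ref{le:lipschitz} gives $(1)\Rightarrow(3)$, the implication
$(3)\Rightarrow(3')$ is immediate, and Lemma~\ref{le:trees} gives
$(3')\Rightarrow(4)$. If (4) holds, then $\Theta_k(U_i,W_i)\to0$ for each $k$.
By Theorem~\ref{th:inverse}, $\limsup_i\dT(U_i,W_i)\le1/\sqrt m$ for every $m$,
which is (2). Theorem~\ref{th:colors} is $(2)\Rightarrow(1)$.

(b) Suppose the claim fails for $\rho$ and $\varepsilon$. Depending on the
second family, let $\sigma_i$ be its only member, $\Delta_{i,i}$, or $\Theta_i$.
Choose graphons with $\sigma_i(U_i,W_i)\le1/i$ and $\rho(U_i,W_i)>\varepsilon$.
Each member of the second family is at most $\sigma_i$ for all large $i$, so it
tends to $0$ on $(U_i,W_i)$. Then (a) gives $\rho(U_i,W_i)\to0$, a
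contradiction.
\end{proof}

\section{Tree homomorphism densities}

The proof of the main theorem is complete. We add an explicit converse to
Theorem~\ref{th:inverse}, which also follows from~\eqref{eq:square}.

\begin{lemma}\label{le:counting}
For every tree $F$ and all graphons $U$ and $W$,
\[
 |t(F,U)-t(F,W)|\le|E(F)|\sqrt{2\,\dT(U,W)}.
\]
\end{lemma}

\begin{proof}
Take a Markov operator of defect $\varepsilon$ and its pair $(X,Y)$. For
$f,g\colon[0,1]\to[0,1]$, put $R(f,g)\coloneqq\EE[(f(X)-g(Y))^2]^{1/2}$ and
$r_j\coloneqq R(T_U^jf,T_W^jg)\in[0,1]$. By~\eqref{eq:square} and
Cauchy--Schwarz, $r_{j+1}^2\le r_jr_{j+2}+2\varepsilon$.

Suppose that $s\coloneqq r_{j+1}-r_j>\sqrt{2\varepsilon}$ for some $j$. Then
$r_jr_{j+2}>r_{j+1}^2-s^2=r_j(r_{j+1}+s)$, so $r_j>0$ and $r_{j+2}-r_{j+1}>s$.
Repeating this, all later increments exceed $s$, which is impossible for a
bounded sequence. Hence
\[
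 R(T_Uf,T_Wg)\le R(f,g)+\sqrt{2\varepsilon}.
\]
Also, $R(ff',gg')\le R(f,g)+R(f',g')$ for $[0,1]$-valued functions. The
recursion in the proof of Lemma~\ref{le:trees} builds the rooted density of $F$
from $\mathbf1$ by products and one aggregation per edge. The rooted densities
in $U$ and $W$ therefore satisfy $R\le|E(F)|\sqrt{2\varepsilon}$, and their means
$t(F,U)$ and $t(F,W)$ differ by at most this amount. Take the infimum over all
Markov operators.
\end{proof}

\end{document}
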